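Claude

*Autonomous unpublished manuscript*

# THE NUMBER OF REASSIGNMENTS NEEDED TO MAINTAIN AN ASSIGNMENT UNDER ARC DELETIONS

## Abstract

Bertsekas [Ber92] treats a shortest path problem as an assignment problem with one unassigned person. We study the sequence of such problems that arises when the arcs of an $n\times n$ assignment problem are deleted one at a time, while the problem stays feasible. One deletion can force order $n$ reassignments. We show that for costs in $[0,C]$, $\epsilon$-complementary slackness can nevertheless be maintained through $k$ deletions with $O\big(n\sqrt{k(1+C/\epsilon)}\,\log^2 n\big)$ reassignments. For $4\le k\le (n/13)^2$, and against an adversary who sees the current assignment, the smaller of this bound and $nk$ is optimal up to the logarithmic factor. We also show that a maximum bipartite matching can be maintained through any sequence of deletions with $O(n^2\log^5 n)$ changes in total. The bounds concern changes of the solution, not running time. The proof relates long augmenting paths to drops in the dimension of an algebraic variety.

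## 1. THE REASSIGNMENT PROBLEM

Let $G_0$ be a bipartite graph with $n\ge 2$ persons, $n$ objects, and a cost $a_{ij}\in[0,C]$ for each arc $(i,j)$. By an *assignment* we mean a perfect matching $M$. We write $a(M)$ for its cost and $M(i)$ for the object of person $i$. The distance $d(M,M')$ is the number of persons $i$ with $M(i)\ne M'(i)$. Given $\epsilon>0$, an assignment satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if there are prices $p_j$ such that

$$a_{iM(i)}+p_{M(i)}\le a_{ij}+p_j+\epsilon\qquad\text{for all arcs }(i,j). \tag{1}$$

This is the condition delivered by the auction algorithm [Ber91]. Adding it over the persons on which two assignments differ gives

$$a(M)\le a(M')+\epsilon\, d(M,M')\qquad\text{for all assignments }M', \tag{2}$$

so $M$ is within $n\epsilon$ of optimal.

Arcs $e_1,\ldots,e_k$ are now deleted one by one, giving graphs $G_t=G_{t-1}-e_t$. Thus $k\le n^2$. We assume throughout that $G_k$ has an assignment. After each deletion, and without knowing the later ones, we must name an assignment $M_t$ of $G_t$. We want to keep small the number of *reassignments*

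$$\sum_{t=1}^k d(M_{t-1},M_t).$$

The obvious bound is $nk$. We prove the following in Sections 5 and 6.

(1) A deterministic rule maintains $\epsilon$-CS with $O\big(n\sqrt{k(1+C/\epsilon)}\,\log^2 n\big)$ reassignments. In particular, when there are no costs, repairing along shortest augmenting paths takes $O(n\sqrt k\log^2 n)$ reassignments.

(2) If the costs are integers and $C\ge1$, an optimal assignment can be maintained with $O(n^2C\log^5 n)$ reassignments, whatever the value of $k$. A maximum bipartite matching can be maintained with $O(n^2\log^5 n)$ changes.

(3) Against an adversary who sees the current assignment, only the logarithmic factors can be improved. For (1), this refers to the smaller of the bound and $nk$, in the range $4\le k\le(n/13)^2$. For (2), it holds when $C\le n/13$. The assignment instances used are equivalent to acyclic shortest path problems.

In the worst case, therefore, general assignment problems are hardly more costly to repair than the special ones that arise from shortest paths in [Ber92].

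## 2. THE EQUIVALENT SHORTEST PATH PROBLEM

Assume for now that the costs are integers. We call $M$ *1-optimal* if Eq. (2) holds with $\epsilon=1$. Equivalently, $M$ is optimal after 1 is added to the cost of each arc outside $M$.

Let $M$ be 1-optimal, and let an arc $e=(u,v)$ of $M$ be deleted. We read the construction of [Ber92, Section 2] backwards. Form a directed graph with origin $u$, destination $v$, and one node for every other pair of $M$. For each arc $(i,j)\notin M$, join the node containing $i$ to the node containing $j$ by an arc of length

$$a_{ij}-a_{iM(i)}+1. \tag{3}$$

An assignment $M'$ that avoids $e$ corresponds to a path from $u$ to $v$ together with some cycles, all node-disjoint. Their total length is $a(M')-a(M)+d(M,M')$. Since $M$ is 1-optimal, every cycle has nonnegative length. The shortest distance from $u$ to $v$ is therefore

$$\Delta=\min_{M'\not\ni e}\big\{a(M')+d(M,M')\big\}-a(M). \tag{4}$$

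We also use Eq. (4) when $e\notin M$, in which case $\Delta=0$.

## 3. THE REPAIR ALGORITHM

For integer costs, the algorithm starts with an optimal assignment $M_0$ and handles each deletion as follows.

**Typical Iteration of the Repair Algorithm**

If $e_t\notin M_{t-1}$, set $M_t=M_{t-1}$. Otherwise, find a shortest simple path from $u$ to $v$ for the lengths (3). Obtain $M_t$ by giving each person on this path the object of the next node.

Let $\Delta_t$ be the quantity (4) at the $t$th deletion. We note three properties.

(a) *Each $M_t$ is 1-optimal in $G_t$.* Indeed, $M_t$ minimizes $a(\cdot)+d(M_{t-1},\cdot)$. So for any assignment $M'$ of $G_t$,
$$a(M_t)\le a(M')+d(M_{t-1},M')-d(M_{t-1},M_t)\le a(M')+d(M_t,M').$$

(b) *The reassignments are bounded by the distances.* We have $\Delta_t=a(M_t)-a(M_{t-1})+d(M_{t-1},M_t)$ and $a(M_k)\ge a(M_0)$. Hence
$$\sum_t d(M_{t-1},M_t)\le\sum_t\Delta_t,\qquad 0\le\Delta_t\le n(C+1). \tag{5}$$

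(c) *Real costs can be handled by rounding.* We run the algorithm with the costs $\bar a_{ij}=\lfloor 2a_{ij}/\epsilon\rfloor$. By (a) and duality, $M_t$ satisfies Eq. (1) for the costs $\bar a$ with tolerance 1 and some prices $p$. It then satisfies $\epsilon$-CS for the costs $a$ and the prices $\epsilon p/2$.

The difficulty lies in showing that few of the $\Delta_t$ are large. The graph of Section 2 changes with the assignment, so distances in it can go down as well as up.

## 4. RELATION TO EARLIER WORK

Reassignments have been studied mainly for persons who arrive one at a time, starting with [GKKV95]. For that problem, Bosek, Leniowski, Sankowski, and Zych [BLSZ14] obtained a total of $O(n^{3/2})$. Bernstein, Holm, and Rotenberg [BHR19] proved that shortest augmenting paths give $O(n\log^2 n)$, and this is tight if an adversary may replace the matching between arrivals [BBP26]. These are the closest results to ours. Proposition 1 below shows that deletions behave differently, since $n$ of them can force order $n^{3/2}$ reassignments. We know of no earlier general bound for deletions that improves on $nk$.

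If a small fraction of a maximum matching may be sacrificed, few changes per update suffice [SoS21]. Here every person must remain assigned. The almost-linear time decremental flow algorithm of [BCK24] tracks the approximate optimal cost, and does not bound the changes of an integral solution.

The algorithm of Section 3 uses known ideas, and our contribution is its analysis. The unit surcharge on unassigned arcs is that of Gabow and Tarjan [GaT89]. A related penalized path rule appears in [Rag16].

The analysis uses the determinantal description of matchings [Edm67], [RaV89], and the fact that objects are substitutes [Sha62]. Kratsch and Wahlström [KrW20] used linear algebra to bound graph structure by a polynomial in a number of terminals, which is the spirit of Lemma 1. The parameter count in that lemma is the familiar one for rational matrices of bounded McMillan degree. Lemma 2 was suggested by Karger's sampling theorem for matroids [Kar98].

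Our results leave open the case of nonbipartite graphs. They also leave open whether randomization helps when the deletions are fixed in advance.

## 5. LOWER BOUNDS

**Proposition 1:** An adversary who sees the current assignment can force the following on any algorithm, using assignment problems equivalent to acyclic shortest path problems.

(a) If $4\le k\le(n/13)^2$, maintaining $\epsilon$-CS through at most $k$ deletions takes $\Omega\big(n\min\{k,\sqrt{k(1+C/\epsilon)}\}\big)$ reassignments.

(b) If $C$ is an integer with $1\le C\le n/13$, maintaining an optimal assignment for integer costs in $[0,C]$ takes $\Omega(n^2C)$ reassignments.

**Proof:** Take integers $K\ge2$, $\ell\ge1$, and $1\le Q\le\ell^2$. Let $K$ disjoint *left lanes* leave the origin and $K$ disjoint *right lanes* enter the destination. Each lane is a directed path with $3\ell$ nodes, not counting the origin or the destination. All these arcs have length $C$.

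For each pair of a left and a right lane, and each *generation* $g=0,\ldots,Q-1$, add one *crossing arc*. With $s=\lfloor g\ell/Q\rfloor$ and $r=g\bmod\ell$, this arc starts $\ell+1+r$ arcs from the origin and ends $2\ell+s-r$ arcs from the destination. Its length is $C(g\ell/Q-s)$. At most $\ell$ consecutive generations share a value of $s$, so these arcs are distinct.

Every path from the origin to the destination uses exactly one crossing arc and has at most $4\ell$ interior nodes. If the crossing arc has generation $g$, the path has length $C(3\ell+1)+gC\ell/Q$.

In the equivalent assignment problem of [Ber92], each interior node becomes a person and an object joined by an arc of cost zero. The origin becomes a person and the destination an object. Since the graph is acyclic, the assignments are in one-to-one correspondence with the paths. Any two are at distance at most $9\ell$. There are $6K\ell+1$ persons, and we pad with isolated pairs to reach $n$.

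The adversary always deletes the crossing arc in use, and stops when one crossing arc remains. Suppose that the algorithm must use the lowest surviving generation. Then every deletion, except the last of its generation, makes it abandon a lane and reassign at least $\ell$ persons. Thus fewer than $QK^2$ deletions force at least

$$Q(K^2-1)\ell \tag{6}$$

reassignments.

For (a), take
$$Q=\min\big\{\max\{1,\lfloor C/(10\epsilon)\rfloor\},\lfloor k/4\rfloor\big\},\qquad K=\lfloor\sqrt{k/Q}\rfloor,\qquad \ell=\lfloor (n-1)/(6K)\rfloor .$$
Since $n-1\ge12\sqrt k$, we have $\ell\ge\sqrt Q$. If $Q>1$, successive generations differ in cost by at least $10\epsilon\ell$, so Eq. (2) forces the lowest one. The quantity (6) is $\Omega(n\sqrt{kQ})$, as required.

For (b), take $K=2$, $\ell=\lfloor(n-1)/12\rfloor$, and $Q=C\ell$. All lengths are integers, optimality forces the lowest generation, and the quantity (6) equals $3C\ell^2$. **Q.E.D.**

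## 6. UPPER BOUNDS

All our upper bounds follow from one estimate, which does not depend on how the assignments are chosen. For an integer cost bound $C$, put $b=1+\lfloor\log_2(n(C+1))\rfloor$.

**Proposition 2:** Let the costs be integers in $[0,C]$, with $C$ an integer. For each $t$, let $M_{t-1}$ be any 1-optimal assignment of $G_{t-1}$, and let $\Delta_t$ be given by Eq. (4) for the deletion of $e_t$. Then for every integer $h\ge1$,

$$\#\{t\mid\Delta_t\ge5h\}\le\frac{5200\,(C+1)\,b^4n^2}{h^2}+\frac{2nC}{h}. \tag{7}$$

The plan is to mark a small random set of nodes, for the purpose of analysis only, and to let marked nodes stay unmatched at a penalty. Lemma 1 shows that the optimal values of these relaxed problems change only a limited number of times. Lemma 2 is used to show that a deletion with large $\Delta_t$ is likely to change one of them.

A *penalty vector* $\pi$ gives each node, person or object, a value that is an integer or $\infty$. For a cost matrix $c$, with $\infty$ denoting an absent arc, let $V(c,\pi)$ be the minimum over all matchings of the cost plus the penalties of the unmatched nodes. When an assignment exists, duality and total unimodularity give

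$$V(c,\pi)=\max\Big\{\sum_x y_x\ \Big|\ y_i+y_j\le c_{ij}\text{ for all arcs},\ \ y_x\le\pi_x\text{ for all nodes}\Big\}. \tag{8}$$

**Lemma 1:** Fix a set $I$ of persons, a set $J$ of objects, and an integer $\Lambda\ge0$. Call $\pi$ *admissible* if $\pi\ge-\Lambda$ and $\pi=\infty$ outside $I\cup J$. Let $c^0\le c^1\le\cdots\le c^S$ be cost matrices whose entries are nonnegative integers or $\infty$, and let the optimal assignment for $c^S$ have finite cost $N$. Then the number of indices $s$ such that $V(c^s,\pi)\ne V(c^{s-1},\pi)$ for some admissible $\pi$ is at most

$$2\Lambda|I||J|+(|I|+|J|+1)N. \tag{9}$$

**Proof:** We construct a decreasing chain of irreducible varieties, bound its dimension, and show that it determines the values $V(c^s,\pi)$.

(a) *The chain.* Let $\mathcal L$ be the space of $n\times n$ matrices $A(z)$ whose entries are complex polynomials of degree at most the largest finite cost that occurs. Rows are persons and columns are objects. Let $\mathcal L_s$ be the subspace in which entry $(i,j)$ is divisible by $z^{c^s_{ij}}$, and is zero if $c^s_{ij}=\infty$. These subspaces decrease with $s$.

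Let $A^*\in\mathcal L_S$ have the entries $z^{c^S_{ij}}$ on an optimal assignment and zeros elsewhere, so that $\det A^*=\pm z^N$. By Rouché's theorem, there is an open ball $\mathcal B\subset\mathcal L$ centered at $A^*$ on which $\det A$ has exactly $N$ zeros in $|z|<1$ and none on $|z|=1$. For $A\in\mathcal B$, let $q(z)$ be the monic polynomial with these zeros, and let $Z(z)$ be the $J\times I$ block of $A(z)^{-1}$.

The matrix $qZ$ is the corresponding block of the adjugate of $A$, divided by the function $(\det A)/q$, which has no zero in the closed unit disk. So $qZ$ is holomorphic there. Let $P$ be its entrywise remainder on division by $z^{2\Lambda}q$. The entries of $P$ have degree less than $N+2\Lambda$, and

$$Z=P/q+z^{2\Lambda}E, \tag{10}$$

where $E$ is holomorphic in the disk.

Let $\xi(A)$ be the list of coefficients of $q$ and $P$. The contour integral formulas of Weierstrass preparation and division, taken over $|z|=1$, show that $\xi$ is holomorphic on $\mathcal B$. Let $Y$ and $Y_s$ be the Zariski closures of $\xi(\mathcal B)$ and $\xi(\mathcal B\cap\mathcal L_s)$. Then
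$$Y\supseteq Y_0\supseteq\cdots\supseteq Y_S\ne\emptyset.$$
Each $Y_s$ is irreducible. Indeed, $\mathcal B\cap\mathcal L_s$ is a ball, and a product of holomorphic functions vanishes identically on a ball only if one factor does.

(b) *The dimension.* For some $A\in\mathcal B$, the zeros $z_1,\ldots,z_N$ of $q$ are distinct and nonzero, as we see by slightly perturbing the zeros of the entries of $A^*$. This property is the nonvanishing of a holomorphic function of $A$, so it holds on a dense subset of $\mathcal B$.

For such $A$, each $P(z_r)$ has rank at most one, because the adjugate of a singular matrix does. Write $P(z_r)=\alpha_r\beta_r^{T}$. By Hermite interpolation, $\xi(A)$ is a fixed rational function of the numbers $z_r$, the vectors $\alpha_r,\beta_r$, and the first $2\Lambda$ coefficient matrices of $P$. The number of these parameters is the quantity (9), which therefore bounds $\dim Y$.

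(c) *The variety $Y_s$ determines $V(c^s,\pi)$.* Fix an admissible $\pi$. Let $X$ range over the subsets of $I\cup J$ that have equally many persons and objects, and finite total penalty $\pi(X)$. Let $A^X$ be $A$ with the rows and columns in $X$ removed. Let $Z_X$ be the square submatrix of $Z$ indexed by $X$, with $\det Z_\emptyset=1$. Write $\operatorname{ord}$ for the order at $z=0$.

Jacobi's identity $\det A^X=\pm\det A\,\det Z_X$ gives

$$\min_X\{\operatorname{ord}\det A^X+\pi(X)\}=\operatorname{ord}q+\min_X\{\operatorname{ord}\det Z_X+\pi(X)\}. \tag{11}$$

Different matchings contribute different monomials in the coefficients of $A$. So on a dense open subset of $\mathcal B\cap\mathcal L_s$, the order of $\det A^X$ is the least $c^s$-cost of a matching that leaves exactly $X$ unmatched. On this subset, the left side of Eq. (11) equals $V(c^s,\pi)$.

The right side is unchanged when $Z$ is replaced by $P/q$. To see this, expand $\det(Z-z^{2\Lambda}E)_X$ as a signed sum of the products $\det Z_{X'}\det(z^{2\Lambda}E)_{X\setminus X'}$. The second factor has order at least $\Lambda|X\setminus X'|\ge-\pi(X\setminus X')$. Hence the replacement cannot decrease the minimum. By the same argument with the two matrices interchanged, it cannot increase it.

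The right side of Eq. (11) thus depends only on which coefficients of $q$ and of the minors of $P$ vanish. These coefficients are finitely many polynomials in $\xi$. On a dense open subset of $\mathcal B\cap\mathcal L_s$, those that vanish are exactly those that vanish on all of $Y_s$.

It follows that $Y_s=Y_{s-1}$ implies $V(c^s,\pi)=V(c^{s-1},\pi)$ for every admissible $\pi$. A proper inclusion of irreducible varieties lowers the dimension, so (b) completes the proof. **Q.E.D.**

The next lemma says that after random marking, an exact dual solution exceeds a given approximate one by little, apart from a truncation from below.

**Lemma 2:** Consider an assignment problem with at most $n$ persons and integer costs $a_{ij}\in[0,C]$. Let $M$ be an assignment, and let $w$ be an integer vector with $w_i+w_j\le a_{ij}+1$ on all arcs and $w_i+w_j=a_{ij}$ on $M$. Given an integer $\Lambda$, define for all nodes $x$
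$$\psi^r_x=\max\{w_x+r,\ -\Lambda+rC\},\qquad r=0,1,\ldots$$
Mark each node independently with probability $\theta\in(0,1]$. Let $\pi_x=\psi^0_x$ if $x$ is marked, and $\pi_x=\infty$ otherwise. Then for each integer $h\ge1$, with probability at least $1-8b^2/(\theta h)$, the maximum in Eq. (8) is attained by some $y\le\psi^h$.

**Proof:** We first treat the objects, with the persons given arbitrary fixed penalties $\pi_i\ge w_i$. For a set $R$ of objects, let $U(R)$ be the optimal value when the objects in $R$ have penalty $\psi^0$ and the others have penalty $\infty$. Let $U_r(R)$ be the value when the others have penalty $\psi^r$ instead. Then
$$W_r(R)=U(R)-U_r(R)$$
is a nonnegative integer, nonincreasing in $r$. We show in three steps that $W_h$ is likely to vanish on the set of marked objects.

(a) *The effect of marking one more object.* Let $y,y'$ be feasible in Eq. (8) for penalty vectors $\pi,\pi'$ that agree on the persons. Taking the smaller value at each object and the larger at each person gives a vector feasible for $\min(\pi,\pi')$. The opposite choice is feasible for $\max(\pi,\pi')$. Hence

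$$V(a,\min(\pi,\pi'))+V(a,\max(\pi,\pi'))\ge V(a,\pi)+V(a,\pi'). \tag{12}$$

If $\pi=\pi'$ and $y,y'$ are optimal, then both new vectors are optimal.

Put $g_j=U(R)-U(R\cup j)$. Apply Eq. (12) to the penalties defining $U(R\cup j)$ and $U_r(R)$. Their minimum defines $U_r(R\cup j)$, and their maximum gives a value at most $U(R)$. Thus
$$U_r(R)-U_r(R\cup j)\le g_j.$$
The left side is also at most $\psi^r_j-\psi^0_j$, since only the penalty of $j$ has changed.

Next, giving a single object $j\notin R$ the penalty $\psi^0_j+g_j$ leaves $U(R)$ unchanged, because a matching that omits $j$ then costs at least $U(R\cup j)+g_j$. So for each $j$, some optimal dual solution for $U(R)$ has $y_j\le\psi^0_j+g_j$. This is also true for $j\in R$. Combining these solutions as above gives one optimal $y$ that satisfies all these inequalities. For this $y$,

$$W_r(R)-W_r(R\cup j)\ge(\psi^0_j+g_j-\psi^r_j)^+\ge(y_j-\psi^r_j)^+. \tag{13}$$

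In particular, $W_r$ does not increase when $R$ grows.

(b) *An upper bound on $W_r$.* For $(i,j)\in M$ and any arc $(i,j')$, the assumptions on $w$ and $a$ give

$$a_{ij}-\psi^{r+1}_j\le\min\{w_i-r-1,\ \Lambda-rC\}\le a_{ij'}-\psi^r_{j'}. \tag{14}$$

For each $(i,j)\in M$, define
$$y'_j=\min\{y_j,\psi^r_j\},\qquad y'_i=\max\{y_i,\ a_{ij}-\psi^{r+1}_j\}.$$
By Eq. (14) and $\pi_i\ge w_i$, the vector $y'$ is dual feasible for $U_r(R)$. We have $y_j-y_j'=(y_j-\psi_j^r)^+$. Since $a_{ij}-y_i\ge y_j$, we also have $y'_i-y_i\ge(y_j-\psi^{r+1}_j)^+$. Therefore

$$W_r(R)\le\sum_j\big[(y_j-\psi^r_j)^+-(y_j-\psi^{r+1}_j)^+\big]\le n(C+1)<2^b. \tag{15}$$

Adding the first inequality over the levels $r,\ldots,h$ and using Eq. (13), we obtain

$$\sum_j\big[W_r(R)-W_r(R\cup j)\big]\ge\sum_{s=r}^hW_s(R). \tag{16}$$

(c) *A potential function.* Let $\Psi(R)=\sum_{r=1}^h\ln(1+W_r(R))$, so that $0\le\Psi\le hb$. By Eq. (16) and the concavity of the logarithm,

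$$\sum_j\big[\Psi(R)-\Psi(R\cup j)\big]\ge\sum_{1\le r\le s\le h}\frac{W_s(R)}{1+W_r(R)}. \tag{17}$$

Suppose that $W_h(R)\ge1$. Group the $h$ levels into at most $b$ classes according to $\lfloor\log_2W_r(R)\rfloor$. At least $h^2/(2b)$ pairs $r\le s$ lie in a common class, and each contributes at least $1/2$. The right side of Eq. (17) is then at least $h^2/(4b)$.

Now let $R$ contain each object independently with probability $\theta$. Since $\Psi$ is nonincreasing,
$$-\frac{d}{d\theta}\mathbb E\,\Psi(R)=\sum_j\mathbb E\big[\Psi(R\setminus j)-\Psi(R\cup j)\big]\ge\frac{h^2}{4b}\Pr\{W_h(R)>0\}.$$
The last probability is nonincreasing in $\theta$. Integration from 0 to $\theta$ gives

$$\Pr\{W_h(R)>0\}\le\frac{4b^2}{\theta h}. \tag{18}$$

To finish, we apply Eq. (18) twice. First we condition on the marked persons, and lower the penalties of the unmarked objects to $\psi^h$. Then, keeping these object penalties, we condition on the marked objects and do the same for the unmarked persons. The second application is valid because the hypotheses are symmetric in persons and objects, and the object penalties are at least $w$.

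With probability at least $1-8b^2/(\theta h)$, neither change alters the optimal value. An optimal dual solution of the final problem is then the required $y$. **Q.E.D.**

**Proof of Proposition 2:** If $h<16b^2$, Eq. (7) follows from $k\le n^2$. Otherwise set
$$\theta=16b^2/h,\qquad\Lambda=5h(C+1).$$
Mark each node independently with probability $\theta$, once for the entire sequence. Let $I$ and $J$ be the marked persons and objects.

Carry out each deletion by raising the cost of the arc by one unit $h$ times, and then setting it to $\infty$. This gives a sequence of cost matrices as in Lemma 1, with $N\le nC$.

Fix $t$ with $\Delta_t\ge5h$. Write $M=M_{t-1}$ and $e=e_t=(u,v)$, so that $e\in M$. Add 1 to the cost of each arc of $G_{t-1}$ outside $M$, and add $5h$ to the cost of $e$. Then $M$ is optimal. It is no worse than the assignments containing $e$ by 1-optimality, and no worse than the others by Eq. (4).

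By duality there is an integer vector $w$ such that $w_i+w_j\le a_{ij}+1$ on all arcs of $G_t$, $w_i+w_j=a_{ij}$ on $M-e$, and $w_u+w_v=a_e+5h$. Adding a constant at the persons and subtracting it at the objects, we arrange that
$$w_u=5h,\qquad w_v=a_e.$$

Apply Lemma 2 to the graph $H$ obtained from $G_t$ by removing $u$ and $v$, with the assignment $M-e$. Let $\pi$ be the resulting penalty vector, extended by $\pi_u=\pi_v=\infty$. It is admissible. Let $V_H$ be the optimal value on $H$.

With probability at least $1/2$, there is an optimal dual solution $y\le\psi^h$ on $H$. In this event, extend it by
$$y_u=w_u-h-1,\qquad y_v=w_v-h-1.$$
For the arcs of $G_t$ at $u$ and $v$, we have
$$y_u+y_j\le\max\{w_u+w_j-1,\ 4h-\Lambda+hC\}\le a_{uj},$$
$$y_i+y_v\le\max\{w_i+w_v-1,\ C-\Lambda+hC\}\le a_{iv}.$$
So $y$ is dual feasible on $G_t$. The optimal value on $G_t$ with penalties $\pi$ is therefore at least
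$$V_H+a_e+3h-2\ge V_H+a_e+h.$$

On the other hand, when $e$ has cost $a_e+s$, the best solution that uses $e$ has value $V_H+a_e+s$. This is consequently the optimal value for $s=0,\ldots,h$. Thus each of the $h$ unit increases is among the indices counted in Lemma 1.

Taking expectations in that lemma, we obtain
$$\frac h2\,\#\{t\mid\Delta_t\ge5h\}\le2\Lambda\theta^2n^2+(2\theta n+1)nC.$$
Substituting the values of $\theta$ and $\Lambda$ gives Eq. (7). **Q.E.D.**

**Proposition 3:**

(a) For costs in $[0,C]$, the algorithm of Section 3 maintains $\epsilon$-CS through any $k$ deletions that preserve feasibility with $O\big(n\sqrt{k(1+C/\epsilon)}\,\log^2n\big)$ reassignments.

(b) Let the costs be integers in $[0,C]$ with $C\ge1$, and let $M_0$ be optimal. Let each $M_t$ be an optimal assignment of $G_t$ that is nearest to $M_{t-1}$. Then any sequence of deletions that preserves feasibility causes $O(n^2C\log^5n)$ reassignments.

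(c) In a bipartite graph with at most $n$ nodes on each side, a maximum matching can be maintained through any sequence of arc deletions with $O(n^2\log^5n)$ changes.

**Proof:** For nonnegative integers $x_1,\ldots,x_k$, we have

$$\sum_tx_t\le4k+5\sum_{h\ge1}\#\{t\mid x_t\ge5h\}. \tag{19}$$

(a) The rounded costs are at most $\bar C=\lfloor2C/\epsilon\rfloor$. If $k\le\bar C$, the bound $nk$ suffices. Otherwise $\bar C<k\le n^2$, and we may apply Proposition 2 with $\bar C$ in place of $C$ and $b=O(\log n)$.

Use Eq. (19) with $x_t=\Delta_t$. Bound the terms with
$$h\le h_0=\big\lceil b^2n\sqrt{(\bar C+1)/k}\,\big\rceil$$
by $k$, and the others by Eq. (7). The terms with $h>n(\bar C+1)$ vanish. We obtain
$$\sum_t\Delta_t=O\Big(kh_0+\frac{(\bar C+1)b^4n^2}{h_0}+n\bar Cb\Big)=O\Big(b^2n\sqrt{k(\bar C+1)}\Big).$$
The result follows from Eq. (5).

(b) We may take $C$ to be an integer. If $C\ge n$, the bound $nk\le n^3$ suffices, so let $C<n$.

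Fix $h\le n$ and multiply all costs by $5h$. The assignments $M_t$ remain optimal, and hence 1-optimal. Suppose that $d(M_{t-1},M_t)\ge5h$. Then each assignment of $G_t$ either costs at least $5h$ more than $M_{t-1}$, or has the same cost. In the second case it is optimal, and so lies at distance at least $5h$ from $M_{t-1}$. Hence $\Delta_t\ge5h$ for the scaled costs.

Proposition 2, with $5hC$ in place of $C$, now gives
$$\#\{t\mid d(M_{t-1},M_t)\ge5h\}=O\big(n^2C\log^4n/h\big).$$
Summing over $h\le n$ in Eq. (19) proves the claim.

(c) Pad both sides to size $n$, and add $n$ artificial persons and $n$ artificial objects. Give the original arcs cost 0. Join each artificial person to every object at cost 0, and each other person to every artificial object at cost 1. This problem stays feasible when original arcs are deleted, and its optimal assignments restrict to maximum matchings. Apply (b) with $C=1$. **Q.E.D.**

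The power $n^2$ in (c) is necessary, by a standard example. In a path with an even number of nodes, deleting the two end arcs replaces the unique maximum matching by a disjoint one, and this can be repeated until no arcs remain.
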